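\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\e}{\epsilon}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\lsT}{\limsup_{T\to\infty}}

\title{Mean Field Stochastic Adaptive Control\\ with Two or Three Observed Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kizilkale and Caines showed that heterogeneous linear stochastic agents with long run average quadratic costs can learn an $\e$-Nash equilibrium. Their agents observe the states and controls of a sample whose size tends to infinity. The population distribution lies in a known parametric family, a contraction condition holds, and no rate is given.

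Here each of $N$ agents observes only $k=2$ or $k=3$ randomly chosen agents, and only the norms of their states at sparse times. The parameters are arbitrary points of a known compact set of controllable and detectable systems, and the cost coupling is Lipschitz. The agents carry labels, know $N$ and share a clock. In place of contraction, the stationary mean field equation is assumed solvable in a known ball up to a residual $O(N^{-1/2})$.

An adaptive law is specified under which the agents relay estimates through their states. It yields (i) strongly consistent parameter estimates; (ii) long run average $L^2$ stability; (iii) a Nash gap tending to zero almost surely, even if the other agents react to the deviation; (iv) given one shared random number, a gap $O(1/N)$ in probability, for the worst agent if $k=3$ and on average over the agents if $k=2$; and (v) under contraction, equal adaptive and non-adaptive costs in the limit. In a scalar example, no uniformly $L^2$ stable law with fixed $k$ has a gap of smaller order than $1/N$. In the same example with $k=1$, no stable law with convergent time averages makes the largest gap vanish for every population, when deviations are evaluated with the other controls held fixed.
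\end{abstract}

%=====================================================================
\section{Introduction}

\textit{Overview}

In a mean field (MF) game each agent responds to a deterministic substitute for the population average, and the substitute is chosen so that the responses reproduce it \cite{HCM07,LL07}. For linear agents with quadratic long run average (LRA) costs, Li and Zhang \cite{LZ08} proved that this gives an almost sure asymptotic Nash equilibrium. More is known when the model is given. Huang and Yang \cite{HY21} construct decentralized $O(1/N)$-Nash equilibria on a finite horizon, and Wang et al.\ \cite{WZFL22} construct exact equilibria within the class of decentralized strategies. This paper asks how many other agents an agent must watch when it knows neither its own dynamics nor the composition of the population.

\textit{Stochastic Adaptive Control}

For one agent in continuous time, Duncan, Guo and Pasik-Duncan \cite{DGP99} attained the optimal LRA cost under controllability and observability. Liu et al.\ \cite{LZTL25} weakened these hypotheses to stabilizability and detectability. Both use weighted least squares with a diminishing dither. We use occasional probing instead, in the spirit of Lai and Wei \cite{LW87}, because a probe can also carry a message.

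\textit{MF Stochastic Adaptive Control}

The closest earlier result is the theorem of Kizilkale and Caines \cite[Theorem 2.2]{KC13}, whose model we adopt. There each agent observes the states and controls of $k$ random agents, with $k\to\infty$ and $k/N\to0$, and fits a parametric population distribution by maximum likelihood. The theorem gives consistency, stability, the $\e$-Nash property without a rate, and equality of the limiting adaptive and non-adaptive costs. It assumes a contraction condition, and invertible input matrices are needed to identify the cost parameters of others.

Later work treats other information patterns. Zhu and Gao \cite{ZG26} learn MF gains for finitely many classes from data on a representative of every class. Cohen, He and Wang \cite{CHW26} prove that Thompson sampling is a Nash equilibrium of an ergodic game whose unknown is a drift matrix common to all players. Chu, Gao and Zhang \cite{CGZ26} study learning when all players observe a common state. Benjamin and Abate \cite{BA24} estimate the mean field over a dedicated communication network. In a cooperative game, Anand and Karmarkar \cite{AK26} obtain an equilibrium error $\tilde O(k^{-1/2})$ from samples of $k$ agents.

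We show that, in the model of \cite{KC13}, the sample need not grow. Theorem \ref{thm:main} gives an almost sure asymptotic Nash equilibrium for $k=2$, provided the stationary MF equation is approximately solvable in a known ball and the agents have labels, know $N$ and share a clock. It needs no population distribution, contraction, invertibility or observation of controls. For $k=3$, a residual $O(N^{-1/2})$ and one shared random number, the largest Nash gap is $O(1/N)$ in probability, the order obtained in \cite{HY21} for a known model. These bounds allow the deviating agent to manipulate what the others learn. Theorem \ref{thm:lower} shows, for the classes of stable laws stated there, that neither the number two nor the order $1/N$ can be lowered. We know of no earlier result of this kind for adaptive MF control with bounded observation sets.

Several ingredients come from other subjects. Signalling through a plant goes back to Witsenhausen \cite{Wi68}; see also \cite{CG25}. Protection against a faulty relay by disjoint paths is due to Dolev \cite{Do82}, and related arguments appear in games on networks \cite{RT98,RT12}. Reachability in random $k$-out digraphs was analysed by Grusho and by Cai and Devroye; see \cite{CD15}. Lemma \ref{lem:graph} is a version with deleted vertices. Stabilizing an estimate by randomly shifted rounding is a device of Saks and Zhou \cite{SZ99}. That insensitivity to one player's report gives approximate equilibria in large games is the theme of \cite{KPRU14}. All the versions needed here are proved below.

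\textit{Notation}

Let $[N]=\{1,\dots,N\}$. The Euclidean and operator norms are $\|\cdot\|$, the largest absolute entry is $\|\cdot\|_{\max}$, and $\|x\|_Q^2=x^\top Qx$. For functions of time, $\langle f,g\rangle_T=T^{-1}\int_0^Tf^\top g\,dt$ and $|f|_T^2=\langle f,f\rangle_T$. We write $f\simeq g$ if $|f-g|_T\to0$, and $\oo$ stands for any nonnegative function with $\oo\simeq0$. Positive constants $C,c,N_0$ may change from line to line. Unless otherwise stated they depend only on the data $\Theta,D,R,\Phi,Z$ below, and on $\kappa$ when \textbf{A5'} is assumed.

%=====================================================================
\section{Problem Formulation and Relay Law Specification}

\subsection{The Model and Non-Adaptive MF Control}

Agent $i\in[N]$ has state $x_i\in\R^n$, control $u_i\in\R^m$ and dynamics
\begin{equation}\label{eq:dyn}
dx_i=(A_ix_i+B_iu_i)\,dt+D\,dw_i .
\end{equation}
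With $x^N=N^{-1}\sum_jx_j$, $Q_i\ge0$ and $R>0$, its cost is
\[
J_i^N=\lsT c_i(T),\qquad c_i(T)=\frac1T\int_0^T\big(\|x_i-\Phi(x^N)\|_{Q_i}^2+\|u_i\|_R^2\big)dt .
\]
The map $\Phi(y)$ is written $m(y+\eta)$ in \cite{KC13}.

\textbf{A1}: $(w_1,\dots,w_N)$ is a standard Wiener process for a filtration $(\F_t)$, and the initial states are $\F_0$-measurable.

\textbf{A2}: The parameters $\theta_i=(A_i,B_i,Q_i)$ lie in a compact set $\Theta$. At every point of $\Theta$, $(A,B)$ is controllable and $(Q^{1/2},A)$ is detectable.

\textbf{A3}: $\Phi:\R^n\to\R^n$ is Lipschitz with constant $\gamma$.

The $\theta_i$ are deterministic and may depend on $N$. Random parameters independent of all other randomness are covered by conditioning.

For $\theta\in\Theta$ let $\Pi$ be the stabilizing solution of $A^\top\Pi+\Pi A-\Pi BR^{-1}B^\top\Pi+Q=0$, and put
\[
K=R^{-1}B^\top\Pi,\quad A_*=A-BK,\quad F=-R^{-1}B^\top(A_*^\top)^{-1}Q,\quad G=-A_*^{-1}BF .
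\]
These matrices are continuous in $\theta$ by the implicit function theorem. A subscript $j$ denotes evaluation at $\theta_j$. The non-adaptive control for tracking a constant $z$ is $u=-Kx+Fz$. It gives the steady state mean $Gz$ and the tracking cost
\[
V(\theta,z)=\|Gz-z\|_Q^2+\|(F-KG)z\|_R^2+\mathrm{Tr}\big((Q+K^\top RK)\Sigma\big),
\]
where $\Sigma=\int_0^\infty e^{A_*t}DD^\top e^{A_*^\top t}dt$.

\begin{defn}
The \emph{stationary MF equation} of the population is
\begin{equation}\label{eq:mf}
z=\Phi(\bar G_Nz),\qquad \bar G_N=\frac1N\sum_{j=1}^NG_j .
\end{equation}
For a fixed radius $Z>0$, its \emph{residual} is $\rho_N=\min_{\|z\|\le Z}\|z-\Phi(\bar G_Nz)\|$.
\end{defn}

Our bounds contain $\rho_N$ explicitly, and \eqref{eq:mf} may have many solutions. If $\|\Phi\|\le Z$ everywhere, then $\rho_N=0$ by Brouwer's theorem. If the $\theta_j$ are i.i.d.\ with $\mathbb EG_j=\bar G$, and $z=\Phi(\bar Gz)$ has a solution in the ball, then $\rho_N\le\gamma Z\|\bar G_N-\bar G\|$, which is $O(N^{-1/2})$ in probability.

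\subsection{Observations and Deviations}

\textbf{A4}: Agent $i$ observes a uniformly random $k$-element set $\Obs_i\subset[N]\setminus\{i\}$. These sets are mutually independent, $\F_0$-measurable and fixed for all time.

Under the law below, agent $i$ knows $\Theta,R,\Phi,N,Q_i$, its own label, the labels in $\Obs_i$ and the design constants. It observes its own state. Of each $j\in\Obs_i$ it observes only $\|x_j\|$, at $O(T^{1/4})$ instants up to time $T$. It does not know $A_i$, $B_i$, $D$, or the parameters and observation sets of the others.

A \emph{deviation} of agent $d$ is any $(\F_t)$-progressively measurable control $u_d'$ with locally square integrable paths. It may use all parameters, states and noises, and need not be stabilizing. Its cost $J_d'=\lsT c_d'(T)$ has two readings. In the \emph{frozen} reading, for which the estimates of \cite{KC13} are carried out, the other agents keep their original control processes. In the \emph{reactive} reading they keep their feedback laws, and so respond to what they observe.

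\begin{defn}
The \emph{Nash gap} $\e_d^N$ is the essential supremum of $J_d^N-J_d'$ over all deviations of agent $d$ and both readings.
\end{defn}

\subsection{The Relay Law}

The design constants, common to all agents, are $Z$, a number $\alpha\in(0,1]$ which may depend on $N$, and an $\F_0$-measurable $U\in[0,1]$. Put $h=N^{-1/2}$ and $\tau=1/(2+2\max_\Theta\|A\|)$.

\subsubsection{Probes}
\emph{Slot} $\ell\ge1$ is the interval $[t_\ell,t_{\ell+1})$, where $t_\ell=\ell^4-1$. Let $e_\ell$ run cyclically through the standard basis of $\R^m$, and put $a_{i,\ell}=\ell(1+\|x_i(t_\ell)\|)$. Agent $i$ applies
\begin{equation}\label{eq:law}
u_i(t)=\begin{cases}b_{i,\ell}\,a_{i,\ell}\,e_\ell,& t_\ell\le t<t_\ell+\tau,\\
-K(\hat\theta_i)x_i(t)+F(\hat\theta_i)z_i(t),& t_\ell+\tau\le t<t_{\ell+1},\end{cases}
\end{equation}
where the bit $b_{i,\ell}$, the estimate $\hat\theta_i$ and the target $z_i$ are given in Table \ref{tab:law}. The slots are grouped into consecutive \emph{frames} of $2m$ slots. The step response of $\theta$ is $H_\theta(s)=\int_0^se^{Ar}B\,dr$.

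\subsubsection{Records}
Let the integer $\Lambda\ge1$ bound the absolute entries of $G(\theta)$ and $\theta$ on $\Theta$. The \emph{record} of $\theta$ is the vector
\[
\varphi(\theta)=\big(1,\ G(\theta)+\Lambda,\ \theta+\Lambda\big),
\]
where $\Lambda$ is added to every entry. Its coordinates lie in $[0,2\Lambda]$. The first coordinate is used to count agents.

\subsubsection{Selection of the target}
For an $n\times n$ matrix $Y$, let $\sigma(Y)$ be the lexicographically least minimizer of $\|z-\Phi(Yz)\|$ on $\|z\|\le Z$. Define, entry by entry,
\begin{equation}\label{eq:round}
[Y]_\ell=h\Big\lfloor \frac Yh+U+\alpha\,\frac{\ell\bmod N}{N}\Big\rfloor ,
\qquad\text{so that }\ \|[Y]_\ell-Y\|_{\max}\le2h .
\end{equation}

\begin{table}[ht]
\fbox{\begin{minipage}{0.965\hsize}
\begin{center}\textbf{Specification of the Relay Law for agent $i$}\end{center}
Start with $\hat\Gamma_i=0$ and any fixed $\hat\theta_i\in\Theta$ having cost matrix $Q_i$. Hold each estimate until its next update.
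\begin{enumerate}[(i)]
\item \emph{Self identification.} In the first $m$ slots of each frame set $b_{i,\ell}=1$. At the end of the frame, let $\hat\theta_i$ be the lexicographically least minimizer, over the $\theta\in\Theta$ having cost matrix $Q_i$, of
\[
\max_\ell\ \sup_{0\le s\le\tau}\big\|x_i(t_\ell+s)/a_{i,\ell}-H_\theta(s)e_\ell\big\|,
\]
where $\ell$ runs over these $m$ slots.

\item \emph{Signalling.} In the last $m$ slots of each frame set $b_{i,\ell}$ equal to the one bit to be sent in that frame. Read the bit of $j\in\Obs_i$ as $1$ if $\|x_j(t_\ell+\tau)\|>a_{j,\ell}/\sqrt\ell$ in at least one of these slots, and as $0$ otherwise.

\item \emph{Population identification.} Perform rounds $r=1,2,\dots$ as follows.
\begin{enumerate}[(a)]
\item Let $g_i$ be $\varphi(\hat\theta_i)$ rounded down to multiples of $2^{-r}$. Form a table of vectors $M_i[v,j]$, with rows $0\le v\le N$ and columns $j\in[N]$. Set $M_i[v,i]=g_i$ and all other entries to $0$.
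\item Repeat the following stage $N$ times. Send $M_i$, read the tables $M_l$ of the agents $l\in\Obs_i$, and replace each $M_i[v,j]$ by the coordinatewise maximum of $M_i[v,j]$ and the $M_l[v,j]$ with $l\in\Obs_i\setminus\{v\}$. Tables are sent in a binary code of common fixed length, in which every word decodes to a table with coordinates in $[0,2\Lambda]\cap2^{-r}\mathbb Z$.
\item Retain a row $v\ne i$ if the first coordinate of its sum $\sum_jM_i[v,j]$ is at least $0.7N$. Let $S_i$ be the coordinatewise minimum of the retained sums. Divide the $G$-block of $S_i$ by the first coordinate of $S_i$, subtract $\Lambda$ from every entry, and call the result $\hat\Gamma_i$. If no row is retained, set $\hat\Gamma_i=0$.
\end{enumerate}

\item \emph{Control.} On slot $\ell$ apply \eqref{eq:law} with $z_i=\sigma([\hat\Gamma_i]_\ell)$.
\end{enumerate}
\end{minipage}}
\caption{The Relay Law}\label{tab:law}
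\end{table}

Row $v$ collects what can be learned without listening to agent $v$. The maxima in (iii)(b) prevent a deviator from erasing a record that has a route around it. The minimum in (iii)(c) prevents it from inflating the result, because one row ignores it. The rounding \eqref{eq:round} removes most of its remaining influence.

\subsection{Asymptotic Properties of the Relay Law}

\begin{thm}[Main Theorem]\label{thm:main}
Let \textbf{A1}--\textbf{A4} hold with $k\in\{2,3\}$, let $N\ge N_0$, and let the agents apply the Relay Law. Where indicated, assume also the optional hypothesis

\textbf{A5'}: for some $\kappa\in(0,1)$, $\gamma\|\bar G_N\|\le\kappa$ for all large $N$, and $Z\ge2\|\Phi(0)\|/(1-\kappa)$.

\noindent Then the following hold.
\begin{enumerate}[(a)]
\item \textit{Self identification:} $\hat\theta_i\to\theta_i$ w.p.1 as $t\to\infty$.

\item \textit{Population identification:} Agent $i$ obtains strongly consistent estimates of $\theta_j$ for all $j$ in a set $\cR(i)\subset[N]$. For each fixed $f:\Theta\to[-1,1]$, w.p.1 for all large $N$ and all $i$, we have $|\cR(i)|\ge0.7N$ and
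\[
\Big|\frac1{|\cR(i)|}\sum_{j\in\cR(i)}f(\theta_j)-\frac1N\sum_{j=1}^Nf(\theta_j)\Big|\le C\sqrt{\frac{\log N}N}.
\]

\item \textit{Stability:} $\lsT(|x_i|_T^2+|u_i|_T^2)\le C$ w.p.1.

\item \textit{Almost sure $\e$-Nash property:} For any choice of $U$, w.p.1 for all large $N$,
\[
\max_i\e_i^N\le C\Big(\rho_N^2+\frac{\log N}{\alpha\sqrt N}\Big).
\]
Under \textbf{A5'} the bound improves to $C\log N/(\alpha N)$.

\item \textit{Order $1/N$:} Let $U$ be uniform on $[0,1]$ and independent of the observation sets, and let $\lambda\ge1$. With probability at least $1-e^{-\lambda}-C(\alpha+N^{-1/2}\log N)$,
\[
\e_i^N\le C\Big(\rho_N^2+\frac{\lambda+\Delta_i}N\Big)\quad\text{for all }i.
\]
Here $\Delta_i=0$ if $k=3$. If $k=2$, then on the same event $N^{-1}\sum_i\Delta_i\le14$ and $\max_i\Delta_i\le C\log N$.

\item \textit{Adaptive and non-adaptive performance:} Under \textbf{A5'}, let $z_N^*$ be the unique solution of \eqref{eq:mf}. For any choice of $U$, w.p.1 for all large $N$,
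\[
\max_i|J_i^N-V(\theta_i,z_N^*)|\le C\sqrt{\log N/N}.
\]
\end{enumerate}
\end{thm}

The statements ``w.p.1 for all large $N$'' hold under any joint realization of the games of different sizes. The single choice $\alpha=1/\log N$ serves both (d) and (e). An agent with more than three observations may use three of them chosen at random.

To compare with \cite{KC13}, suppose its hypotheses hold. The empirical distributions of the parameters then converge weakly to a distribution $\mu_\Theta$ satisfying
\[
\kappa_0:=\gamma\|R^{-1}\|\int\|Q\|\|B\|^2\Big(\int_0^\infty\|e^{A_*t}\|dt\Big)^2d\mu_\Theta<1 .
\]
Hence $\bar G_N\to\bar G=\int G\,d\mu_\Theta$. Since $\|A_*^{-1}\|\le\int_0^\infty\|e^{A_*t}\|dt$, we have $\gamma\|\bar G\|\le\kappa_0$. Thus \textbf{A5'} holds for $Z$ large enough, and $z_N^*$ tends to the solution $z^*$ of $z=\Phi(\bar Gz)$.

Let $x^*(t)$ be the bounded mass signal of \cite{KC13}. Variation of constants in its defining equations, with Fatou's lemma, shows that $\limsup_t\|x^*(t)-z^*\|$ is at most $\kappa_0$ times itself. So $x^*(t)\to z^*$. The limiting non-adaptive cost is the cost of tracking $x^*$ \cite[Appendix D]{KC13}, and therefore equals $V(\theta_i,z^*)$. Parts (d) and (f) thus give the equilibrium and performance conclusions of \cite[Theorem 2.2]{KC13} for the Relay Law with $k=2$, with rates. Part (b) is a nonparametric replacement for the consistency of the distribution parameter.

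The proof has two layers. Section \ref{sec:est} shows what the agents learn and how little one agent can change it. Section \ref{sec:asy} converts this into bounds on targets, trajectories and costs. The proofs are in the appendices, and Theorem \ref{thm:main} is assembled in Appendix \ref{app:D}. Throughout Sections \ref{sec:est} and \ref{sec:asy}, \textbf{A1}--\textbf{A4} hold, $k\in\{2,3\}$ and $N\ge N_0$.

%=====================================================================
\section{Convergence Properties of the Parameter Estimates}\label{sec:est}

\subsection{Convergence of the Self Parameter Estimates}

\begin{lem}\label{lem:probe}
Let agent $j$ apply the Relay Law. Then w.p.1, whatever the other agents do, $\hat\theta_j\to\theta_j$, and all but finitely many of the bits sent by $j$ are read correctly by the rule in step (ii).
\end{lem}

\subsection{Convergence of the Population Estimates}

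The \emph{observation graph} has an arc from $i$ to each $j\in\Obs_i$. For $i\notin X$, let $\cR_X(i)$ be the set of vertices reachable from $i$ by directed paths avoiding $X$, including $i$ itself. The dummy label $0$ is ignored if it occurs in $X$. Put
\[
\cR(i)=\cR_\emptyset(i),\qquad \cK=\cR(1),\qquad \Gamma=\frac1{|\cK|}\sum_{j\in\cK}G_j .
\]
Call a set \emph{large} if it has at least $0.7N$ elements. For $k=2$, call $i\neq d$ \emph{exposed to $d$} if a path of length at most $3$ leads from $i$ to $d$. For $k=3$ no agent is called exposed. Let $\Delta_d$ be the number of agents exposed to $d$. Clearly $\sum_d\Delta_d\le(2+4+8)N$.

\begin{lem}\label{lem:graph}
There is an event $E_N$, determined by the graph, with $\PP(E_N)\ge1-CN^{-2}$, on which the following hold for all $X\subset[N]$ with $|X|\le2$ and all $i\notin X$:
\begin{enumerate}[(i)]
\item either $\cR_X(i)$ is large, or $k=2$, $X\ne\emptyset$ and $|\cR_X(i)|\le3$;
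\item if $\cR_X(i)$ is large, its symmetric difference with $\cK$ has at most $C\log N$ elements;
\item $\max_d\Delta_d\le C\log N$.
\end{enumerate}
Moreover, for $f:\Theta\to[-1,1]$ and $\lambda\ge1$,
\begin{equation}\label{eq:sample}
\PP\Big(E_N\cap\Big\{\Big|\frac1{|\cK|}\sum_{j\in\cK}f(\theta_j)-\frac1N\sum_{j=1}^Nf(\theta_j)\Big|>C\sqrt{\lambda/N}\Big\}\Big)\le e^{-\lambda}.
\end{equation}
\end{lem}

\begin{thm}\label{thm:agg}
There is a constant $C_1$ such that, with $\delta=C_1\log N/N$, the following holds w.p.1 on $E_N$. If nobody deviates, every agent $i$ satisfies
\begin{equation}\label{eq:agg}
\|\hat\Gamma_i-\Gamma\|_{\max}\le\delta\quad\text{from some time on.}
\end{equation}
If agent $d$ deviates and the others react, \eqref{eq:agg} holds for every $i\ne d$ not exposed to $d$.
\end{thm}

The three results are proved in Appendix \ref{app:B}.

%=====================================================================
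\section{The Principal Asymptotic Results}\label{sec:asy}

\subsection{Asymptotic Behaviour of the Targets}

A \emph{target} is a function $z$ of time which is constant on each slot and satisfies $\|z\|\le Z$. Its residual is $\varrho(z)=\sup_t\|z(t)-\Phi(\bar G_Nz(t))\|$. On slot $\ell$ define
\begin{equation}\label{eq:ref}
z^\circ=\sigma([\Gamma]_\ell),\qquad
\omega_\ell=\sup\big\{\|\sigma([Y]_\ell)-\sigma([\Gamma]_\ell)\|:\ \|Y-\Gamma\|_{\max}\le\delta\big\}.
\end{equation}
Both are $\F_0$-measurable and $N$-periodic in $\ell$. Let $\bar\omega$ be the mean of $\omega_\ell$ over a period.

\begin{prop}\label{prop:target}
The quantities \eqref{eq:ref} have the following properties.
\begin{enumerate}[(i)]
\item $\varrho(z^\circ)\le\rho_N+C(h+\|\Gamma-\bar G_N\|)$.
\item $\bar\omega\le C\log N/(\alpha\sqrt N)$.
\item If $U$ is uniform and independent of the graph, then $\PP(\bar\omega>0)\le C(\alpha+N^{-1/2}\log N)$.
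\item Under \textbf{A5'} and for large $N$, $\sigma$ is $C$-Lipschitz on $\{Y:\gamma\|Y\|\le(1+\kappa)/2\}$, $\sigma(\bar G_N)=z_N^*$ and $\rho_N=0$. If also $\|\Gamma-\bar G_N\|\le N^{-1/4}$, then $\bar\omega\le C\log N/(\alpha N)$.
\end{enumerate}
\end{prop}

\subsection{Asymptotic Behaviour of the Trajectories}

For a target $z$, let $(x_j^z,u_j^z)$ solve \eqref{eq:dyn} with $u_j^z=-K_jx_j^z+F_jz$ and $x_j^z(0)=x_j(0)$. This is the trajectory of an agent that knows its parameter and does not probe.

\begin{thm}\label{thm:traj}
Let agent $j$ apply the Relay Law. Then w.p.1, whatever the other agents do, $x_j\simeq x_j^{z_j}$ and $u_j\simeq u_j^{z_j}$, and $\lsT(|x_j|_T^2+|u_j|_T^2)\le C$.
\end{thm}

In particular the probes cost nothing in the LRA sense, and a deviation destabilizes no other agent. Proposition \ref{prop:target} and Theorem \ref{thm:traj} are proved in Appendix \ref{app:C}.

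\subsection{Asymptotic Behaviour of the Costs}

In the next result $z^\circ$ is any $\F_0$-measurable target, and $\omega_\ell\in[0,2Z]$ is any periodic sequence, with mean $\bar\omega$. Agent $j$ \emph{conforms} if $\|z_j-z^\circ\|\le\omega_\ell$ on slot $\ell$ for all large $\ell$. Let $c_d^\circ(T)$ be the value of $c_d(T)$ when every agent $j$ follows $(x_j^{z^\circ},u_j^{z^\circ})$.

\begin{prop}\label{prop:cost}
Each of the following implications holds w.p.1.
\begin{enumerate}[(i)]
\item If all agents apply the Relay Law and conform, then $\lsT|c_d(T)-c_d^\circ(T)|\le C\bar\omega$.
\item If agent $d$ deviates, in either reading, and at most $\Delta\le N$ other agents fail to conform, then
\[
\liminf_{T\to\infty}\big(c_d'(T)-c_d^\circ(T)\big)\ge-C\Big(\varrho(z^\circ)^2+\bar\omega+\frac{1+\Delta}N\Big).
\]
\item If $z^\circ$ is constant, then $\lsT|c_d^\circ(T)-V(\theta_d,z^\circ)|\le C(\varrho(z^\circ)+N^{-1/2})$.
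\end{enumerate}
\end{prop}

The residual enters (ii) quadratically, while the influence $\bar\omega$ enters linearly. Rounding at the mesh $N^{-1/2}$ therefore costs only $O(1/N)$, and it usually makes $\bar\omega$ zero. The proof is in Appendix \ref{app:D}.

%=====================================================================
\section{A Scalar Example and Lower Bounds}

Consider the system
\begin{equation}\label{eq:ex}
dx_i=(u_i-x_i)dt+dw_i,\quad x_i(0)=0,\quad R=1,\quad Q_i=q_i\in[1,3],\quad \Phi(y)=y+1 .
\end{equation}
Here $G_i=q_i/(1+q_i)\le3/4$, so \textbf{A2}, \textbf{A3} and \textbf{A5'} hold with $Z=8$.

Call a law \emph{local} if, under it, each $(x_i,u_i)$ is a nonanticipative function of $(\theta_j,w_j)_{j\in\cR(i)}$, the observation graph and an $\F_0$-measurable random seed. This includes every feedback law with well-posed closed loops in which an agent knows its own parameter, the graph and the seed, and observes its own state and the states and controls in $\Obs_i$.

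\begin{thm}\label{thm:lower}
Consider \eqref{eq:ex} under \textbf{A1}, \textbf{A4} and any local law.
\begin{enumerate}[(i)]
\item Let $k=1$. In Population 1 let all $q_i=1$. In Population 2 let $q_i=1$ for odd $i$ and $q_i=3$ for even $i$. Suppose that in both, w.p.1 and for all $j$, $\lsT(|x_j|_T^2+|u_j|_T^2)<\infty$ and the time averages of $x_j$ and $u_j$ converge. Then for every large $N$, in at least one of the two populations,
\[
\PP\big(\max_i\e_i^N\ge1/2500\big)\ge1/20 .
\]
The deviations that give this bound are evaluated in the frozen reading.

\item Fix $k\ge1$ and $M_0>0$. Suppose that $\lsT(|x_j|_T^2+|u_j|_T^2)\le M_0$ w.p.1 for all $j$. There is $c=c(k,M_0)>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, at least $cN$ agents have $\e_i^N\ge c/N$. This holds for every choice of the $q_j$, and the profitable deviations are made by agents whom nobody observes, so the two readings coincide.
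\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:E}. It is also shown there that the Relay Law with uniform $U$ has all the regularity required in (i) and (ii), so the upper and lower bounds concern the same class of laws.

%=====================================================================
\section{Conclusion}

When the stationary MF equation is solvable in a known ball, two randomly observed agents suffice for an adaptive asymptotic Nash equilibrium. Three observed agents and a shared random number give the order $1/N$ for all agents, in probability. Within the classes of laws in Theorem \ref{thm:lower}, one observed agent is not enough, and no fixed number gives a smaller order.

The Relay Law uses labels, the value of $N$ and a common clock, which the law of \cite{KC13} does not use for coordination. Its probes are rare but have unbounded amplitude. It also relies on the insensitivity of LRA costs to transients, and no finite-horizon guarantee is claimed. Two questions remain open: (i) whether the factor $\log N$ for the worst agent is necessary when $k=2$, and (ii) how fast the equilibrium can be approached with bounded observation sets.

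\appendices

%=====================================================================
\section{}\label{app:A}
\subsection*{Preparatory Lemmas on the Noise and the Linear Dynamics}

Let $\zeta_j(t)=\int_0^te^{A_{*j}(t-s)}D\,dw_j(s)$ and $\zeta^N=N^{-1}\sum_j\zeta_j$. In this and the following appendices, the constants implicit in $O(\cdot)$ as time tends to infinity may be random.

\begin{lem}\label{lem:noise}
W.p.1 the following hold for all $j,l\in[N]$.
\begin{enumerate}[(i)]
\item $\sup_{t\le T}\|\zeta_j(t)\|=O(\sqrt{\log T})$, and
$\sup_{s\le\tau}\|\int_{t_\ell}^{t_\ell+s}e^{A_j(t_\ell+s-r)}D\,dw_j(r)\|=O(\sqrt{\log\ell})$.
\item The averages of $\zeta_j$ and $\zeta_j\zeta_l^\top$ over slot $\ell$ converge to $0$ and $1_{\{j=l\}}\Sigma_j$, as do the averages over $[0,T]$. In particular, the slot averages of $\|\zeta_j\|^2$ and $N\|\zeta^N\|^2$ are eventually at most $C$.
\end{enumerate}
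\end{lem}
\begin{IEEEproof}
The suprema of these Gaussian processes over intervals of length at most one have uniformly sub-Gaussian tails. The Borel--Cantelli lemma gives (i). The covariances of $\zeta_j$ decay exponentially, and by Wick's formula so do those of $\zeta_j\zeta_l^\top$. Hence the slot averages have variance $O(\ell^{-3})$, and their means tend to the stated limits. Chebyshev's inequality and Borel--Cantelli give their convergence. By (i), the last incomplete slot contributes $O(T^{-1/4}\log T)$ to an average over $[0,T]$.
\end{IEEEproof}

\begin{lem}\label{lem:informed}
For every target $z$, the function $x_j^z-\zeta_j$ is bounded and $x_j^z\simeq G_jz+\zeta_j$. Hence, for two targets $z,z'$,
\[
\|x_j^z-x_j^{z'}\|+\|u_j^z-u_j^{z'}\|\le C\|z-z'\|+\oo\quad\text{pointwise in time.}
\]
\end{lem}
\begin{IEEEproof}
The function $y=x_j^z-\zeta_j$ solves $\dot y=A_{*j}(y-G_jz)$, so it is bounded. On each slot $y-G_jz$ decays exponentially from a bounded value. There are $O(T^{1/4})$ slots before time $T$.
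\end{IEEEproof}

\begin{lem}\label{lem:detect}
If $\theta\in\Theta$, $\dot y=Ay+Bv$ and $y(0)=0$, then for all $T$,
\[
\sup_{t\le T}\|y(t)\|^2+\int_0^T\|y\|^2dt\le C\int_0^T(\|y\|_Q^2+\|v\|_R^2)dt .
\]
\end{lem}
\begin{IEEEproof}
By detectability, each point of $\Theta$ has a neighbourhood on which fixed matrices $L$ and $P>0$ satisfy $(A-LQ^{1/2})^\top P+P(A-LQ^{1/2})\le-I$. Write $\dot y=(A-LQ^{1/2})y+LQ^{1/2}y+Bv$. Then
\[
\frac d{dt}\,y^\top Py\le-\tfrac12\|y\|^2+C(\|y\|_Q^2+\|v\|_R^2).
\]
Integrate, and cover $\Theta$ by finitely many such neighbourhoods.
\end{IEEEproof}

We also use three standard tail bounds.
\begin{itemize}
\item The mean of $s$ values sampled without replacement from a finite list in $[-1,1]$ differs from its expectation by more than $t$ with probability at most $2e^{-st^2/2}$ (Hoeffding \cite{Ho63}).
\item If each of $s$ independent variables can change a function by at most $b$, the function differs from its expectation by at least $t$ with probability at most $2e^{-2t^2/(sb^2)}$ (McDiarmid \cite{Mc89}).
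\item A sum $S$ of independent indicators satisfies $\PP(S\ge t)\le2^{-t}$ for $t\ge6\,\mathbb ES$ (Chernoff).
\end{itemize}

%=====================================================================
\section{}\label{app:B}
\subsection*{Proof of Lemma \ref{lem:probe}}

Drop the index $j$. Since $\|x(t_\ell)\|/a_\ell\le1/\ell$ and $a_\ell\ge\ell$, variation of constants and Lemma \ref{lem:noise}(i) give
\begin{equation}\label{eq:probe}
\sup_{s\le\tau}\big\|x(t_\ell+s)/a_\ell-b_\ell H_\theta(s)e_\ell\big\|=O(\sqrt{\log\ell}/\ell).
\end{equation}
This bound depends only on the agent's own noise, and it uses no stability.

By \eqref{eq:probe}, the criterion in step (i), as a function of the candidate $\theta'$, converges uniformly to a continuous function. The limit vanishes exactly when $H_{\theta'}=H_\theta$ on $[0,\tau]$. In that case differentiation at $0$ gives $(A')^pB'=A^pB$ for all $p\ge0$. Hence $B'=B$ and $(A'-A)A^pB=0$ for all $p$, so $A'=A$ by controllability. The candidates form a compact set on which $Q'=Q$. Therefore $\hat\theta\to\theta$.

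Next, $\|\tau^{-1}\int_0^\tau e^{As}ds-I\|\le e^{1/2}-1<1$ and $B\ne0$, so $H_\theta(\tau)\ne0$. If the bit is $0$, then \eqref{eq:probe} gives $\|x(t_\ell+\tau)\|/a_\ell=o(\ell^{-1/2})$ in all $m$ slots. If the bit is $1$, this ratio is eventually bounded away from zero in at least one of them. \hfill\IEEEQED

\subsection*{Proof of Lemma \ref{lem:graph}}

(i) Suppose $\cR_X(i)$ has $s$ elements and $|X|=x$. All arcs from $\cR_X(i)$ end in $\cR_X(i)\cup X$, which forces $s+x\ge k+1$. The expected number of pairs of disjoint sets of these sizes with this property is at most
\begin{equation}\label{eq:first}
N^x\binom Ns\Big(\frac{s+x}N\Big)^{ks}.
\end{equation}

\emph{Case $s\le3$.} The bound \eqref{eq:first} is $O(N^{x-(k-1)s})$. If $k=3$, then $s\ge2$ and this is $O(N^{-2})$. If $k=2$ and $x=0$, then $s=3$ and it is $O(N^{-3})$.

\emph{Case $4\le s\le N/20$.} The bound \eqref{eq:first} is at most
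\[
N^2\Big(\frac{eN}s\Big)^s\Big(\frac{3s}{2N}\Big)^{2s}\le N^2\Big(\frac{7s}N\Big)^s\le N^2\Big(\frac{7s}N\Big)^42^{4-s}.
\]
The sum over $s$ is $O(N^{-2})$.

\emph{Case $N/20<s<0.7N$.} Fix $X$ and $i$, and explore $\cR_X(i)$ one vertex at a time. Generate $\Obs_l$ by reading from one sequence of i.i.d.\ uniform labels until $k$ distinct labels other than $l$ have appeared. All labels read lie in $\cR_X(i)\cup X$. So if $|\cR_X(i)|=s$, the first $2s$ labels take at most $s+2$ values. The expected number of values is at least $N(1-e^{-2s/N})\ge s+N/25$, because the concave function $1-e^{-2y}-y$ exceeds $0.04$ at $y=0.05$ and at $y=0.7$. McDiarmid's inequality bounds the probability by $2e^{-cN}$. A union bound over $s$, $X$ and $i$ completes (i).

(ii) Fix $X$, $i$ and $j$, and condition on $\cR_X(i)=S$ with $S$ large. This event depends only on the sets $\Obs_l$ with $l\in S$. The other observation sets remain independent and uniform.

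A path can leave $S$ only through $X$. Thus every vertex of $\cR(j)\setminus S$ is reachable from $(X\cup\{j\})\setminus S$ by a path outside $S$. Explore these vertices one at a time. Each makes at most three draws, and each draw falls outside $S$ with conditional probability at most $0.3N/(N-3)\le0.31$. If more than $L$ vertices are reached, the first $L$ of them produce at least $L-2$ draws outside $S$. This has probability at most
\[
\PP\big(\mathrm{Bin}(3L,0.31)\ge L-2\big)\le Ce^{-cL}.
\]
Take $L=\lceil C\log N\rceil$ and a union bound. Outside an event of probability $O(N^{-2})$, we obtain $|\cR(j)\setminus\cR_X(i)|\le L$ for all $j$ and all large $\cR_X(i)$. By (i), $\cK$ is large. Hence $|\cK\setminus\cR_X(i)|\le L$ and $|\cR_X(i)\setminus\cK|\le|\cR(i)\setminus\cR(1)|\le L$.

(iii) Let $k=2$, and let $L_s$ be the set of vertices whose shortest path to $d$ has length $s$. Given $L_0,\dots,L_s$, the remaining observation sets are independent, and each is uniform subject to avoiding $L_0\cup\dots\cup L_{s-1}$. While these layers contain at most $N/4$ vertices, $|L_{s+1}|$ is therefore a sum of independent indicators with mean at most $4|L_s|$. Chernoff's bound gives $|L_s|\le24^s\log_2N$ for $s=1,2,3$, except with probability $3N^{-24}$. Take a union bound over $d$.

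Finally, by symmetry, given $|\cK|$ the set $\cK\setminus\{1\}$ is a uniform subset of $\{2,\dots,N\}$ of size $|\cK|-1$. When $\cK$ is large, omitting agent $1$ changes either average in \eqref{eq:sample} by $O(1/N)$. Since $\cK$ is large on $E_N$, Hoeffding's inequality gives \eqref{eq:sample}. \hfill\IEEEQED

\subsection*{Proof of Theorem \ref{thm:agg}}

Put $d=0$ if nobody deviates; no agent is exposed to $0$. By Lemma \ref{lem:probe}, in every sufficiently late round the tables of all agents other than $d$ are read correctly, and
\begin{equation}\label{eq:rec}
\sum_{j\ne d}\|g_j-\varphi(\theta_j)\|_{\max}\le1 .
\end{equation}
Fix such a round, an agent $i\ne d$ and a row $v\ne i$. At the end of the round,
\begin{align}
M_i[v,j]&\ge g_j&&\text{for } j\in\cR_{\{v,d\}}(i),\label{eq:low}\\
M_i[v,j]&=g_j\,1_{\{j\in\cR_{\{v\}}(i)\}}&&\text{for all $j$, if } d\notin\cR_{\{v\}}(i).\label{eq:exact}
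\end{align}
For \eqref{eq:low}, follow a path of length less than $N$ from $i$ to $j$ avoiding $v$ and $d$. The lower bound moves back one arc along it in each stage, and entries never decrease. For \eqref{eq:exact}, every agent of $\cR_{\{v\}}(i)$ follows the law and updates row $v$ only from agents of that set. By induction, its entry in column $j$ is $0$ or $g_j$ if $j$ is in the set, and $0$ otherwise. Now apply \eqref{eq:low}.

Let $i$ not be exposed to $d$, and suppose $\cR_{\{v,d\}}(i)$ is not large. By Lemma \ref{lem:graph}(i), $k=2$ and this set has at most three vertices. They are within distance two of $i$, so none of them observes $d$. Hence removing $d$ from the avoided set does not change the reachable set. For $v=d$ this gives $|\cR(i)|\le3$, which is impossible on $E_N$. For $v\ne d$ it gives $\cR_{\{v\}}(i)=\cR_{\{v,d\}}(i)$. Then \eqref{eq:exact} applies, the first coordinate of the row sum is at most $3$, and the row is discarded.

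It follows that $\cR_{\{d\}}(i)$ is large. By \eqref{eq:exact}, row $d$ is retained and its sum equals $\sum_{j\in\cR_{\{d\}}(i)}g_j$. It also follows that $\cR_{\{v,d\}}(i)$ is large for every retained row $v$. By \eqref{eq:low} and nonnegativity, the sum of that row is at least $\sum_{j\in\cR_{\{v,d\}}(i)}g_j$. These upper and lower bounds, Lemma \ref{lem:graph}(ii) and \eqref{eq:rec} give
\[
\Big\|S_i-\sum_{j\in\cK}\varphi(\theta_j)\Big\|_{\max}\le C\log N .
\]
The last sum has first coordinate $|\cK|\ge0.7N$ and $G$-block $|\cK|(\Gamma+\Lambda)$. Division gives \eqref{eq:agg}. \hfill\IEEEQED

%=====================================================================
\section{}\label{app:C}
\subsection*{Proof of Proposition \ref{prop:target}}

(i) On the ball $\|z\|\le Z$, the functions $\|z-\Phi(Yz)\|$ and $\|z-\Phi(\bar G_Nz)\|$ differ by at most $\gamma Z\|Y-\bar G_N\|$. Hence the value of the second at $\sigma(Y)$ is at most $\rho_N+2\gamma Z\|Y-\bar G_N\|$. Take $Y=[\Gamma]_\ell$.

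(ii) We have $\omega_\ell=0$ unless, for some entry $\Gamma_{ab}$, the number
\begin{equation}\label{eq:points}
\Gamma_{ab}/h+U+\alpha(\ell\bmod N)/N
\end{equation}
is within $\delta/h$ of an integer. Over one period these numbers have spacing $\alpha/N$ and lie in an interval of length less than one. As $\delta/h<1/2$, at most two integers are relevant. So the fraction of residues with $\omega_\ell>0$ is at most
\begin{equation}\label{eq:frac}
2n^2\Big(\frac1N+\frac{2\delta}{\alpha h}\Big)\le\frac{C\log N}{\alpha\sqrt N}.
\end{equation}
Since $\omega_\ell\le2Z$, (ii) follows.

(iii) Given the graph, the values of $U$ for which some number \eqref{eq:points} is within $\delta/h$ of an integer have measure at most $n^2(\alpha+2\delta/h)$.

(iv) If $\gamma\|Y\|\le(1+\kappa)/2$, then $z\mapsto\Phi(Yz)$ is a contraction. Its fixed point has norm at most $2\|\Phi(0)\|/(1-\kappa)\le Z$, and hence equals $\sigma(Y)$. Subtracting two fixed point equations gives the Lipschitz constant $2\gamma Z/(1-\kappa)$. If $\|\Gamma-\bar G_N\|\le N^{-1/4}$ and $N$ is large, all the rounded matrices in \eqref{eq:ref} lie in this region. Then $\omega_\ell\le C(h+\delta)\le Ch$. Multiply by \eqref{eq:frac}. \hfill\IEEEQED

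\subsection*{Proof of Theorem \ref{thm:traj}}

Drop the index $j$, and let $z$ be the agent's target. Put $y=x-x^z$ and $v=u-u^z$, so that $\dot y=Ay+Bv$. Let
\[
\nu_\ell=1+\sup_{t\le t_{\ell+1}}\|x^z(t)\|,\qquad Y_\ell=\|y(t_\ell)\|+\nu_\ell .
\]
By Lemmas \ref{lem:noise} and \ref{lem:informed}, $\nu_\ell=O(\sqrt{\log\ell})$ and $\lsT(|x^z|_T^2+|u^z|_T^2)\le C$.

On $[t_\ell,t_\ell+\tau)$ we have $\|v\|\le a_\ell+C\nu_\ell\le C\ell Y_\ell$, and hence $\|y\|\le C\ell Y_\ell$. On the rest of the slot,
\[
v=-K(\hat\theta)y+f,\qquad f=(K-K(\hat\theta))x^z+(F(\hat\theta)-F)z .
\]
Here $\|f\|\le C\nu_\ell$, and $f\simeq0$ by Lemma \ref{lem:probe}. Let $A_*^\top P+PA_*=-I$. Since $K(\hat\theta)\to K$, for large $\ell$ we have, outside the probe,
\begin{equation}\label{eq:lyap}
\frac d{dt}\,y^\top Py\le-c\,y^\top Py+C\|f\|^2 .
\end{equation}
Therefore
\[
Y_{\ell+1}\le C\ell e^{-c\ell^3}Y_\ell+C\nu_{\ell+1}\le\tfrac12Y_\ell+C\nu_{\ell+1}
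\]
for large $\ell$, which gives $Y_\ell=O(\sqrt{\log\ell})$. Integrating \eqref{eq:lyap} and adding the probe interval yields
\[
\int_{t_\ell}^{t_{\ell+1}}(\|y\|^2+\|v\|^2)dt\le C\ell^2Y_\ell^2+C\int_{t_\ell}^{t_{\ell+1}}\|f\|^2dt .
\]
The finitely many earlier slots contribute a finite amount. The sum over $\ell\le L$ is thus $O(L^3\log L)+o(L^4)=o(t_L)$. Since $t_{L+1}/t_L\to1$, we conclude that $y\simeq0$ and $v\simeq0$. The stability bound follows from that for $(x^z,u^z)$. \hfill\IEEEQED

%=====================================================================
\section{}\label{app:D}
\subsection*{Proof of Proposition \ref{prop:cost}}

Write $x_j^\circ=x_j^{z^\circ}$, $u_j^\circ=u_j^{z^\circ}$, $\varrho=\varrho(z^\circ)$ and $\mu^\circ=\Phi(N^{-1}\sum_jx_j^\circ)$. Let $\omega(t)=\omega_\ell$ on slot $\ell$, and let $\chi=1+\|\zeta_d\|+\|\zeta^N\|$. Lemma \ref{lem:informed} gives
\[
\|\mu^\circ-z^\circ\|\le\varrho+\gamma\|\zeta^N\|+\oo,\qquad
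\|x_d^\circ\|+\|u_d^\circ\|+\|\mu^\circ\|\le C\chi+\oo .
\]
Consecutive slots have length ratio tending to one, so the time average of $\omega$ tends to $\bar\omega$. By Lemma \ref{lem:noise}(ii),
\begin{equation}\label{eq:basic}
\lsT|\mu^\circ-z^\circ|_T\le\varrho+\frac C{\sqrt N},\quad
\lsT|\chi|_T\le C,\quad \lsT\langle\chi,\omega\rangle_T\le C\bar\omega .
\end{equation}
By Theorem \ref{thm:traj} and Lemma \ref{lem:informed}, an agent $j$ that applies the law satisfies
\begin{equation}\label{eq:conf}
\|x_j-x_j^\circ\|+\|u_j-u_j^\circ\|\le\begin{cases}C\omega+\oo&\text{if it conforms},\\ C+\oo&\text{in any case.}\end{cases}
\end{equation}

(i) By \eqref{eq:conf} and \textbf{A3}, also $\|\Phi(x^N)-\mu^\circ\|\le C\omega+\oo$. The two running costs therefore differ by at most $(C\chi+\oo)(C\omega+\oo)$. Apply \eqref{eq:basic}.

(iii) By Lemmas \ref{lem:noise} and \ref{lem:informed}, the time average of $\|x_d^\circ-z^\circ\|_{Q_d}^2+\|u_d^\circ\|_R^2$ tends to $V(\theta_d,z^\circ)$. Replace $z^\circ$ by $\mu^\circ$, using the Cauchy--Schwarz inequality and \eqref{eq:basic}.

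(ii) Drop the index $d$ from the matrices. Put
\[
y=x_d'-x_d^\circ,\qquad v=u_d'-u_d^\circ,\qquad \mathcal E_T^2=\langle y,Qy\rangle_T+\langle v,Rv\rangle_T .
\]
Then $\dot y=Ay+Bv$ and $y(0)=0$. Lemma \ref{lem:detect} gives
\begin{equation}\label{eq:y}
|y|_T\le C\mathcal E_T,\qquad \sup_{t\le T}\|y(t)\|\le C\sqrt T\,\mathcal E_T .
\end{equation}

\emph{Step 1: the first order term.} We claim that
\begin{equation}\label{eq:I}
I_T:=\langle x_d^\circ-z^\circ,Qy\rangle_T+\langle u_d^\circ,Rv\rangle_T=o(1)(1+\mathcal E_T^2).
\end{equation}
Let $p=\Pi x_d^\circ+(A_*^\top)^{-1}Qz^\circ$, so that $Ru_d^\circ=-B^\top p$. Inside a slot, the Riccati equation gives
\[
dp=-\big(A^\top p+Q(x_d^\circ-z^\circ)\big)dt+\Pi D\,dw_d .
\]
Applying the product rule to $p^\top y$, we obtain
\[
TI_T=-p(T)^\top y(T)+\sum_{0<t_\ell\le T}\big(p(t_\ell)-p(t_\ell-)\big)^\top y(t_\ell)+\int_0^Ty^\top\Pi D\,dw_d .
\]
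Here $\|p(T)\|=O(\sqrt{\log T})$, and there are $O(T^{1/4})$ jumps, each bounded. By \eqref{eq:y}, the first two terms are $O(T^{3/4}\mathcal E_T)$. The last term is a continuous local martingale with quadratic variation at most $CT\mathcal E_T^2$. Such a martingale converges if its total quadratic variation is finite, and is otherwise of smaller order than its quadratic variation. It is therefore $o(T+T\mathcal E_T^2)$. This proves \eqref{eq:I}.

\emph{Step 2: the change in the coupling term.} Let $\psi$ be the value of $\Phi(x^N)-\mu^\circ$ under the deviation. Put $b=\omega+\Delta/N$ and $\bar b=\bar\omega+\Delta/N$. In either reading \eqref{eq:conf} holds for all $j\ne d$, so
\[
\|\psi\|\le\gamma\|y\|/N+Cb+\oo .
\]
Since $b\le C$, we have $\lsT|b|_T^2\le C\bar b$. With \eqref{eq:basic} and \eqref{eq:y} this gives
\[
|\psi|_T\le C\big(\mathcal E_T/N+\bar b^{1/2}\big)+o(1),\qquad
|\langle x_d^\circ-\mu^\circ,Q\psi\rangle_T|\le C\big(\mathcal E_T/N+\bar b\big)+o(1)
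\]
for large $T$.

\emph{Step 3: expansion of the cost.} Exactly,
\[
c_d'(T)-c_d^\circ(T)=\mathcal E_T^2+2I_T-2\langle\mu^\circ-z^\circ,Qy\rangle_T-2\langle x_d^\circ-\mu^\circ+y,Q\psi\rangle_T+\langle\psi,Q\psi\rangle_T .
\]
The last term is nonnegative. By \eqref{eq:basic}, \eqref{eq:y} and Steps 1 and 2, the right side is at least
\[
\big(1-C/N-o(1)\big)\mathcal E_T^2-C\mathcal E_T\big(\varrho+N^{-1/2}+\bar b^{1/2}\big)-C\bar b-o(1).
\]
For $N\ge N_0$ and large $T$, the first coefficient is at least $1/2$. Minimizing over $\mathcal E_T\ge0$ gives the lower bound $-C(\varrho^2+N^{-1}+\bar b)-o(1)$. No bound on $\mathcal E_T$ was assumed. \hfill\IEEEQED

\subsection*{Proof of Theorem \ref{thm:main}}

Lemma \ref{lem:probe} gives (a), and Theorem \ref{thm:traj} gives (c).

For (b), apply \eqref{eq:exact} with $v=d=0$; that identity holds on every graph. In all late rounds, row $0$ of agent $i$ ends with $g_j$ in column $j$ for each $j\in\cR(i)$, and $g_j\to\varphi(\theta_j)$. The remaining assertions follow from Lemma \ref{lem:graph}(i) and (ii), from \eqref{eq:sample} with $\lambda=2\log N$, and from the Borel--Cantelli lemma.

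Now take $z^\circ$ and $\omega_\ell$ from \eqref{eq:ref}, and work on $E_N$. An agent satisfying \eqref{eq:agg} conforms. By Theorem \ref{thm:agg}, all agents conform if nobody deviates. If $d$ deviates, all the others conform in the frozen reading, and all but at most $\Delta_d$ conform in the reactive reading. Since $J_d^N-J_d'\le\lsT(c_d(T)-c_d'(T))$, Proposition \ref{prop:cost}(i), (ii) and Proposition \ref{prop:target}(i) give
\begin{equation}\label{eq:master}
\e_d^N\le C\Big(\rho_N^2+\|\Gamma-\bar G_N\|^2+\bar\omega+\frac{1+\Delta_d}N\Big)\quad\text{w.p.1 on }E_N .
\end{equation}
Applying \eqref{eq:sample} to the $n^2$ entries of $G/\Lambda$, and enlarging $C$, we also have
\begin{equation}\label{eq:Gam}
\PP\big(E_N\cap\{\|\Gamma-\bar G_N\|^2>C\lambda/N\}\big)\le e^{-\lambda}.
\end{equation}

Part (e) follows from \eqref{eq:master}, \eqref{eq:Gam}, Proposition \ref{prop:target}(iii) and Lemma \ref{lem:graph}(iii).

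For (d), take $\lambda=2\log N$. By Borel--Cantelli, w.p.1 for all large $N$ the event $E_N$ occurs and $\|\Gamma-\bar G_N\|^2\le C\log N/N$. Insert Lemma \ref{lem:graph}(iii) and Proposition \ref{prop:target}(ii) or (iv) into \eqref{eq:master}.

For (f), work on the same events. By \eqref{eq:agg}, \eqref{eq:round} and Proposition \ref{prop:target}(iv), every target is eventually within $C\sqrt{\log N/N}$ of $z_N^*$. Apply Proposition \ref{prop:cost}(i) and (iii) with the constant target $z_N^*$, whose residual is zero, and with $\omega_\ell=C\sqrt{\log N/N}$. \hfill\IEEEQED

%=====================================================================
\section{}\label{app:E}
\subsection*{Proof of Theorem \ref{thm:lower}(i)}

Consider either population, and let $\e=\max_j\e_j^N$. Let $\bar x_j$ and $\bar u_j$ be the limiting time averages, and put $\bar z=1+N^{-1}\sum_j\bar x_j$ and $q_j'=q_j(1-1/N)$. The dynamics give $x_j(T)/T\to\bar u_j-\bar x_j$. This limit is zero because $|x_j|_T$ stays bounded.

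For rational $a$, the frozen deviation $u_j+a$ adds $a(1-e^{-t})$ to $x_j$. Hence
\[
c_j'(T)-c_j(T)\to\big(1+q_j(1-1/N)^2\big)a^2+2a\,r_j,\qquad r_j=(1+q_j')\bar x_j-q_j'\bar z .
\]
The coefficient of $a^2$ is at most $4$. Optimizing over this countable family of deviations gives $\e\ge r_j^2/4$ w.p.1.

Put $p_j=q_j'/(1+q_j')\le3/4$ and $\bar p=N^{-1}\sum_jp_j$. Then $|\bar x_j-p_j\bar z|\le2\sqrt\e$ for all $j$. Averaging over $j$ gives $|\bar z-(1-\bar p)^{-1}|\le8\sqrt\e$, and so
\begin{equation}\label{eq:pin}
\Big|\bar x_j-\frac{p_j}{1-\bar p}\Big|\le8\sqrt\e .
\end{equation}
For odd $j$, the ratio in \eqref{eq:pin} tends to $1$ in Population 1 and to $4/3$ in Population 2 as $N\to\infty$.

Run both populations with the same graph, seed and noises. If two odd agents observe each other, locality makes their trajectories identical in the two populations. Since $16/50<1/3$, \eqref{eq:pin} then forces $\sqrt\e\ge1/50$ in at least one population, for large $N$.

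The expected number of such pairs is $s_N=\binom{\lceil N/2\rceil}2(N-1)^{-2}$, which tends to $1/8$. The events for two distinct pairs are either independent or incompatible. By Bonferroni's inequality, a pair exists with probability at least $s_N-s_N^2/2>1/10$ for large $N$. One of the two populations accounts for at least half of this probability. \hfill\IEEEQED

\subsection*{Proof of Theorem \ref{thm:lower}(ii)}

The number of agents whom nobody observes has mean $N(1-k/(N-1))^{N-1}\sim e^{-k}N$. Changing one observation set changes it by at most $k$. By McDiarmid's inequality it is at least $e^{-k}N/2$ with probability at least $1-e^{-cN}$. Condition on such a graph and on the seed. Fix an unobserved agent $i$, and let $\cV$ be the set of the other unobserved agents. By locality, $(x_l,u_l)$ is independent of $w_j$ whenever $j\in\cV$ and $l\ne j$.

\emph{Step 1: the deviation.} Let $\beta=1/(32M_0)$ and $W_{j,\ell}=w_j(\ell\beta)-w_j((\ell-1)\beta)$. Put $\xi_j=0$ on $[0,\beta]$, and
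\[
\xi_j(t)=W_{j,\ell}\,|\sin(\pi t/\beta)|\quad\text{on }[\ell\beta,(\ell+1)\beta],\ \ell\ge1,\qquad \xi=\frac1N\sum_{j\in\cV}\xi_j .
\]
For $a>0$, the adapted control $u_i'=u_i+a(\dot\xi+\xi)$ gives $x_i'=x_i+a\xi$ and affects no other agent. Thus
\begin{multline}\label{eq:diff}
c_i'(T)-c_i(T)=a^2\big(q_i(1-1/N)^2|\xi|_T^2+|\dot\xi+\xi|_T^2\big)\\
+2aq_i(1-1/N)\langle\xi,x_i-x^N-1\rangle_T+2a\langle\dot\xi+\xi,u_i\rangle_T .
\end{multline}
Running costs are nonnegative, so the LRA costs may be computed along $T\in\beta\mathbb N$. All limits below are taken along this sequence.

By the strong law of large numbers, the coefficient of $a^2$ has a limit at most $C_\beta|\cV|/N^2$, where $C_\beta$ depends only on $\beta$. If $f$ is independent of $w_j$ and has bounded mean square, Kolmogorov's strong law, applied conditionally on $f$, gives $\langle\xi_j,f\rangle_T\to0$ and $\langle\dot\xi_j,f\rangle_T\to0$. Hence the terms of \eqref{eq:diff} that are linear in $a$ equal
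\[
-2aq_i(1-1/N)N^{-2}\sum_{j\in\cV}\langle\xi_j,x_j\rangle_T+o(1).
\]

\emph{Step 2: an agent cannot cancel its recent noise.} For $t\in[\ell\beta,(\ell+1)\beta]$,
\[
x_j(t)=x_j((\ell-1)\beta)+\big(w_j(t)-w_j(\ell\beta)\big)+W_{j,\ell}+\int_{(\ell-1)\beta}^t(u_j-x_j)ds .
\]
The dynamics and the mean square bound give $\sum_{\ell\le L}x_j(\ell\beta)^2=O(L)$, by comparing $x_j(\ell\beta)$ with the average of $x_j$ over the next block. The first two terms therefore contribute to $T\langle\xi_j,x_j\rangle_T$ martingales with predictable quadratic variation $O(T)$, and these are $o(T)$. The third term contributes $2\beta/\pi$ to the limit of $\langle\xi_j,x_j\rangle_T$.

The square of the fourth term is at most $2\beta\int_{(\ell-1)\beta}^{(\ell+1)\beta}(u_j-x_j)^2ds$. The average of this bound over $\ell$ has upper limit at most $8M_0\beta^2$. By the Cauchy--Schwarz inequality,
\[
\liminf_{T\to\infty}\langle\xi_j,x_j\rangle_T\ge\frac{2\beta}\pi\big(1-\sqrt{8M_0\beta}\big)=\frac\beta\pi .
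\]

\emph{Step 3: the gain.} Since $2q_i(1-1/N)\ge1$,
\[
J_i'-J_i^N\le\lsT\big(c_i'(T)-c_i(T)\big)\le\frac{|\cV|}{N^2}\Big(C_\beta a^2-\frac{a\beta}\pi\Big).
\]
Take $a=\beta/(2\pi C_\beta)$ and use $|\cV|\ge e^{-k}N/2-1$. \hfill\IEEEQED

\subsection*{Regularity of the Relay Law}

In \eqref{eq:ex} the Relay Law is local, with seed $U$. It is uniformly stable by Theorem \ref{thm:traj}. If nobody deviates, \eqref{eq:exact} shows that on every graph the retained rows are eventually fixed, and that each $\hat\Gamma_i$ converges to a limit determined by the graph and the parameters. If $U$ is uniform and independent of the graph, then w.p.1 each of the $N$ maps $[\cdot]_\ell$ is constant near this limit. The targets are then eventually periodic in the slot index. Theorem \ref{thm:traj} and Lemmas \ref{lem:noise} and \ref{lem:informed} show that the time averages of $x_i$ and $u_i$ converge.

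%=====================================================================
\end{document}
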